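\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\gw}{wd}
\DeclareMathOperator{\KL}{KL}
\newtheorem{lem}{Lemma}
\newtheorem{thr}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\title{Collect at Once, Pay Extra:\\ Optimal Rates for Locally Private Kernel Ridge Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zheng, Mou and Wang (2017) solved kernel ridge regression under non-interactive local differential privacy with excess risk $\tilde O((d/n\epsilon^2)^{1/4})$ and uniform error $\tilde O((d/n\epsilon^2)^{1/8})$. They asked whether their guarantees are optimal. We show that the optimal exponent is $1/2$ in both cases, and we determine the dependence on the dimension $d$ and the regularization parameter $C$. Although the loss is quadratic, collecting the data at once has a polynomial price. Finding an $\alpha$-minimizer in the Hilbert space takes $\tilde\Theta(dC^5/\epsilon^2\alpha^2)$ users in one round and $\tilde\Theta(dC^4/\epsilon^2\alpha^2)$ users in two, and further interaction does not help. A polynomial gap occurs already for the Gaussian kernel.
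\end{abstract}

\section{Introduction}

Under local differential privacy (LDP), users randomize their data before the analyst sees it. The protocols that are easiest to deploy are non-interactive: every user sends one message and leaves. Zheng, Mou and Wang~\cite{zmw} showed that several learning tasks remain feasible in this model.

One of these tasks is kernel ridge regression. Given a shift-invariant kernel on $\mathbb R^d$ with Hilbert space $H$, the goal is to approximate the minimizer $f^*$ of
\[
L(f)=\tfrac C2\,\E(f(x)-y)^2+\tfrac12\norm f_H^2 .
\]
Their mechanism perturbs random Fourier features~\cite{rr} and returns a linear predictor on those features. For constant $C$, its excess risk is $\tilde O((d/n\epsilon^2)^{1/4})$ and its uniform distance from $f^*$ is $\tilde O((d/n\epsilon^2)^{1/8})$ \cite[Corollary~2]{zmw}. Optimality was left open. We know of no later improvement of these bounds and of no matching lower bound.

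A quadratic loss is determined by two moments of the data, and both can be collected in one round. It is therefore natural to expect that interaction is of no use, an intuition offered in~\cite{zmw} for sparse regression. We show that it fails for kernel ridge regression.

\medskip\noindent{\bf Our Contributions:}
Write $\sigma=1/(\epsilon\sqrt n)$. The table gives the worst-case rates over shift-invariant kernels with polynomially bounded Lipschitz constant. It applies once $n\epsilon^2$ exceeds $dC^4$ by logarithmic factors.

\begin{center}
\begin{tabular}{llll}
\toprule
Guarantee & Rounds & \cite{zmw}, constant $C$ & Optimal rate\\
\midrule
Excess risk, output in $H$ & one & & $\tilde\Theta(C^{5/2}\sqrt d\,\sigma)$\\
Excess risk, output in $H$ & two or more & & $\tilde\Theta(C^{2}\sqrt d\,\sigma)$\\
Excess risk, random-feature output & one & $\tilde O((\sqrt d\,\sigma)^{1/2})$ & $\Theta(C^{5/2}\sigma)$\\
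Uniform error & any number & $\tilde O((\sqrt d\,\sigma)^{1/4})$ & $\tilde\Theta(C^{3/2}\sqrt d\,\sigma)$\\
\bottomrule
\end{tabular}
\end{center}

{\bf (1) The Price of One Round:} The first two rows are our main result. One round needs a factor $C$ more users than two, and two rounds match the lower bound for fully interactive protocols. In applications $C$ usually grows polynomially with the sample size.

{\bf (2) Limits of the Two Known Guarantees:} The last two rows concern the two quantities bounded in~\cite{zmw}. The third row is a rate in expectation. It is free of $d$ and tight up to absolute constants, and its lower bound holds for any number of features. The upper bound in the first row has subgaussian tails, and it also improves the excess risk bound of~\cite{zmw} in the high-probability sense.

\medskip\noindent{\bf Other Related Work:}
One-round linear regression from noisy moments appears in~\cite{stu}. Chen, Li, Rakhlin and Simchi-Levi~\cite{clrs} give minimax rates for sequentially interactive linear regression, including dimension-free rates for improper estimators. Lee, Park and Ahn~\cite{lpa} obtain optimal rates for kernel learning in the central model. They use Gaussian projections of $H$, as we do in Section~\ref{sec:unif}. The separations for linear models in~\cite{df} concern margin classification and non-quadratic losses.

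Several of our tools are borrowed. Hiding one parameter behind another goes back to masked parity~\cite{klnrs}, and averaging a fixed query by Parseval's identity follows~\cite{df}. The Assouad-type argument follows~\cite{djw,acst}, and the treatment of full interaction follows~\cite{jmnr}. Our mechanisms use the half-space randomizer of~\cite{djw} and denoising by projection~\cite{ntz,bas}.

\section{Preliminaries}

{\bf Some notations:} Throughout, $C\ge1$, $\lambda=1/C$, $0<\epsilon\le1$ and $\sigma=1/(\epsilon\sqrt n)$. The letters $c$ and $K$ denote small and large absolute constants, and $\lesssim$ hides such constants. All proofs are in the appendix.

The kernel $k$ is continuous on a compact set $\X$, satisfies $k(x,x)=1$, and has feature map $\Phi:\X\to H$. Users hold i.i.d.\ samples from a distribution $P$ on $\X\times[-1,1]$. We work with
\[
R(f)=\E(f(x)-y)^2+\lambda\norm f^2=\tfrac2C L(f).
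\]
Let $\Sigma=\E\,\Phi(x)\otimes\Phi(x)$, $\mu=\E\,y\Phi(x)$, $r=y-f^*(x)$ and $\norm f_Q^2=\ip f{Qf}$. Then
\begin{equation}\label{eq:basic}
f^*=(\Sigma+\lambda)^{-1}\mu=C\,\E[r\Phi(x)],\qquad R(f)-R(f^*)=\norm{f-f^*}_{\Sigma+\lambda}^2 .
\end{equation}
Let $B$ be the unit ball of $H$ and $A$ the closed convex hull of $\pm\Phi(\X)$. Since $R(f^*)\le R(0)\le1$, we have $f^*\in CA\cap\sqrt CB$.

The Gaussian width of a set $T$ is $\gw(T)=\E\sup_{u\in T}|\ip gu|$ with $g$ standard Gaussian. We put $\omega=\gw(A)\gtrsim1$. Let $\mathcal K(d,\ell)$ be the class of shift-invariant kernels on $\X\subseteq[-1,1]^d$ with $\norm{\Phi(x)-\Phi(x')}\le\ell\norm{x-x'}_\infty$, where $\ell\ge1$. Dudley's inequality gives $\omega\lesssim\sqrt{d\log2\ell}$ on this class. It gives $\omega\lesssim\sqrt d$ for the Gaussian kernel $e^{-\norm{x-x'}_2^2/2}$ on the unit ball.

\subsection{Local Differential Privacy}

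\begin{defn}
A protocol is $\epsilon$-LDP if, on data $v_1,\dots,v_n$, its transcript $z$ has density $\prod_ip_i(z,v_i)$ with respect to a fixed measure, where $p_i(z,v)\le e^\epsilon p_i(z,v')$ for all $i,z,v,v'$. It has one round if, given the public randomness, every user independently sends one message through an $\epsilon$-private channel.
\end{defn}

Every fully interactive $\epsilon$-LDP protocol has this product form: $p_i$ collects the probabilities of the messages of user $i$. The transcript includes the public randomness and the server's randomness. We write $\T_P$ for its law under $P$, and $Pg=\E_Pg$.

\begin{lem}\label{lem:kl}
Fix an $\epsilon$-LDP protocol on a finite data domain. For each $P$ there is a measure $\pi_P$ on $[0,1]$-valued functions, of total mass $O(\sigma^{-2})$, such that $\KL(\T_P\|\T_{P'})\le\int(Pg-P'g)^2\,d\pi_P(g)$ for all $P'$. For a one-round protocol, $\pi_P$ can be chosen independent of $P$.
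\end{lem}

Our hard families are indexed by a uniformly random pair $\theta=(h,e)$ of sign vectors. Let $\theta^j$ be $\theta$ with $e_j$ flipped, and define
\[
I_\theta(g)=\sum_j(P_\theta g-P_{\theta^j}g)^2,\qquad \bar e=\E[e\mid z,h].
\]

\begin{lem}\label{lem:assouad}
Every $\epsilon$-LDP protocol has $\E\norm{\bar e}^2\lesssim\sigma^{-2}\sup_{g,\theta}I_\theta(g)$. Every one-round protocol has $\E\norm{\bar e}^2\lesssim\sigma^{-2}\sup_g\E_\theta I_\theta(g)$. Here $g$ ranges over $[0,1]$-valued functions.
\end{lem}

All our upper bounds use the following randomizer.

\begin{algorithm}[ht]
\caption{One-bit Vector Mechanism}\label{alg:bit}
\begin{algorithmic}[1]
\REQUIRE A vector $v$ with $\norm v\le1$, and a fresh public $g\sim N(0,I)$
\STATE The user sends $b\in\{\pm1\}$ with mean $\tanh(\epsilon/2)\,\norm v\,\mathrm{sign}\ip gv$.
\STATE The server records $\sqrt{\pi/2}\,\coth(\epsilon/2)\,bg$, and averages these records over the users.
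\end{algorithmic}
\end{algorithm}

Applied to a constant multiple of $(\Phi(x)\otimes\Phi(x),\,y\Phi(x))$, it yields \emph{noisy moments} $\tilde\Sigma=\Sigma+W$ (symmetrized) and $\tilde\mu=\mu+\xi$.

\begin{lem}\label{lem:noise}
Algorithm~\ref{alg:bit} is $\epsilon$-LDP. The error $\xi$ of its average over $n$ users satisfies $\norm{\ip\xi u}_{\psi_2}\lesssim\sigma\norm u$. For every $T\subseteq aB$,
\[
\Big\|\sup_{u\in T}|\ip\xi u|\Big\|_{\psi_2}\lesssim\sigma\gw(T),\qquad
\Big\|\sup_{u\in T}|\ip u{Wu}|\Big\|_{\psi_2}\lesssim\sigma a\gw(T).
\]
\end{lem}

\subsection{Random Features}

A \emph{random feature map} is $\psi=m^{-1/2}(\varphi_1,\dots,\varphi_m)$, where the $\varphi_j$ are public i.i.d.\ functions with $|\varphi_j|\le\sqrt2$ and $\E\varphi_j(x)\varphi_j(x')=k(x,x')$. Random Fourier features are an example. For $w\in\mathbb R^m$ put
\[
f_w=\ip w{\psi(\cdot)},\qquad R_\psi(w)=\E_P(f_w(x)-y)^2+\lambda\norm w^2,\qquad L_\psi=\tfrac C2R_\psi .
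\]
The excess risk considered in~\cite{zmw} is $L_\psi(\hat w)-L(f^*)$.

\begin{lem}\label{lem:id}
Let $w^\circ=C\,\E_P[r\psi(x)]$. For any random $w$, possibly depending on $\psi$,
\[
\E R_\psi(w)-R(f^*)=\E\norm{f_w-f^*}_{L^2(P)}^2+\lambda\,\E\norm{w-w^\circ}^2 .
\]
\end{lem}

\section{Lower Bounds via Masked Correlations}

\subsection{Outputs in the Hilbert Space}\label{sec:hard}

Let $d=q+1\ge2$ and $\X=[0,1]^d$. Put $M_0=\lfloor\ell/7\rfloor$. Let $\kappa$ be the autocorrelation of the function that equals $2\sqrt{M_0}\sin(2\pi M_0u)$ on $[0,\frac1{2M_0}]$ and vanishes elsewhere. This function has $L^2$ norm $1$, and its derivative has $L^2$ norm $2\pi M_0\le\ell$. Hence the additive kernel
\begin{equation}\label{eq:kernel}
k(x,x')=\frac12\kappa(x_0-x_0')+\frac1{2q}\sum_{t=1}^q\kappa(x_t-x_t')
\end{equation}
belongs to $\mathcal K(d,\ell)$.

Let $N=\lceil2C\rceil\le M\le M_0$. We restrict each coordinate to points spaced $\frac1{2M_0}$ apart, which have orthonormal features under $\kappa$. We name these points $x_t=(i_t,b_t)$, where $b_t\in\{\pm1\}$, $i_0\in[N]$, and $i_t\in[M]$ for $t\ge1$. On this grid the problem is ridge regression with $d$ one-hot encoded attributes.

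For $h\in\{\pm1\}^N$ and $e\in\{\pm1\}^{q\times M}$, a sample from $P_\theta$ is drawn as follows. Choose $i_0,\dots,i_q$ and a sign $\eta$ independently and uniformly, and set $b_0=\eta h_{i_0}$. Then choose one of two types with equal probability.
\begin{itemize}
\item Type I: $y=\eta$, and $b_1,\dots,b_q$ are independent uniform signs.
\item Type II: $y=0$, and $b_1,\dots,b_q$ are independent signs with means $\eta e_{t,i_t}/2$.
\end{itemize}
Define $F_0(x)=h_{i_0}b_0$ and $F_1(x)=\frac1q\sum_{t\ge1}e_{t,i_t}b_t$. Type I samples reward the predictor $F_0$. On type II samples this prediction is wrong, and the minimizer partly cancels it using $F_1$.

\begin{lem}\label{lem:sol}
There are orthonormal $u_{t,i}\in H$, independent of $\theta$, such that $F_0=2\sum_ih_iu_{0,i}$ and $F_1=\frac2{\sqrt q}\sum_{t\ge1,i}e_{t,i}u_{t,i}$ take the above values on the grid. Under $P_\theta$ we have $f^*=\beta_0F_0-\beta_1F_1$, where $\beta_0\gtrsim1$ and $\beta_1\gtrsim C/M$ do not depend on $\theta$.
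\end{lem}

A good learner must therefore find $e$. Because $\eta$ is unobserved in type II samples, every statistic sensitive to $e$ involves a product of at least two unknown signs. A query fixed in advance pays for both. A query chosen after $h$ has been learned pays for only one.

\begin{lem}\label{lem:infl}
For every $[0,1]$-valued $g$, we have $\E_\theta I_\theta(g)\le\frac1{NM}$ and $\max_\theta I_\theta(g)\le\frac1M$.
\end{lem}

\begin{thr}\label{thm:lower}
Let $d\ge2$ and $\ell\ge K(C+1/\sigma)$, and take the kernel \eqref{eq:kernel}. For every $\epsilon$-LDP protocol with output $\hat f\in H$, there is a distribution $P$ with
\[
\E L(\hat f)-L(f^*)\gtrsim\min\{C,\ C^2\sqrt d\,\sigma\}.
\]
If the protocol has one round, the bound improves to $\min\{C,\ C^{5/2}\sqrt d\,\sigma\}$.
\end{thr}

\subsection{Random-feature Outputs}

The output in~\cite{zmw} is a weight vector, so Theorem~\ref{thm:lower} does not apply to it. The same family still gives a tight bound. With many features, the learner must again find $e$. With few features, it cannot represent $F_0$ accurately.

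\begin{thr}\label{thm:rflower}
Let $\ell\ge K(C+1/\sigma)$, and take the kernel \eqref{eq:kernel} with $q=1$, ignoring any further coordinates. For every $m$, every random feature map, and every one-round $\epsilon$-LDP protocol with output $\hat w\in\mathbb R^m$, there is a distribution $P$ with
\[
\E L_\psi(\hat w)-L(f^*)\gtrsim\min\{C,\ C^{5/2}\sigma\}.
\]
\end{thr}

\subsection{Example: The Gaussian Kernel}

The bandwidth of \eqref{eq:kernel} shrinks with $n$. We now fix the Gaussian kernel on the unit ball of $\mathbb R^d$, and begin with the uniform error.

\begin{thr}\label{thm:suplower}
Let $d\ge2$. For every $\epsilon$-LDP protocol whose output $\hat f$ is any function on $\X$, there is a distribution $P$ such that, with probability at least $1/4$,
\[
\sup_x|\hat f(x)-f^*(x)|\gtrsim\min\{\sqrt C,\ C^{3/2}\sqrt d\,\sigma\}.
\]
\end{thr}

\begin{thr}\label{thm:gauss}
Fix a positive integer $D$. Let $d$ be large enough in terms of $D$, and let $dC^4\le n\epsilon^2\le d^D$. Every $\epsilon$-LDP protocol with output in $H$ has $\E L(\hat f)-L(f^*)\ge c_DC^2\sqrt d\,\sigma$ for some $P$. For one-round protocols the bound improves to $c_DC^2\sqrt{d+C}\,\sigma$.
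\end{thr}

By Theorem~\ref{thm:two} below, two rounds beat one for this kernel whenever $C\ge d^{1+\Omega(1)}$ and $KdC^4\le n\epsilon^2\le d^D$.

\begin{rem}\label{rem:ext}
The setting of~\cite{zmw} has $(\epsilon,\delta)$-privacy and empirical risk. Theorems~\ref{thm:lower}--\ref{thm:gauss} also hold for one-round $(\epsilon,\delta)$-LDP protocols with $\delta\le c/n$, where $c$ depends on $D$ in Theorem~\ref{thm:gauss}. Theorems~\ref{thm:lower} and~\ref{thm:rflower} also hold for empirical risk, provided $\epsilon\le c$ and the second term attains the minimum.
\end{rem}

\section{Matching Mechanisms}

The results of this section hold for every kernel and depend on it only through $\omega$. Users may round $x$ to an arbitrarily fine finite net, which changes $\Sigma$, $\mu$ and $f^*$ arbitrarily little. We may thus assume that $\X$ is finite and $H$ is finite-dimensional.

\subsection{One Round}

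The server minimizes the noisy objective $\tilde R(f)=\ip f{(\tilde\Sigma+\lambda)f}-2\ip{\tilde\mu}f$ over a set known to contain the solution.

\begin{thr}\label{thm:one}
(a) Let $\hat f$ minimize $\tilde R$ over $CA\cap\sqrt CB$. Then $\norm{L(\hat f)-L(f^*)}_{\psi_2}\lesssim C^{5/2}\omega\sigma$.

(b) Let $n\epsilon^2\ge C$ and $m=\lceil1/(\sigma\sqrt C)\rceil$. Collect the noisy moments of a random feature map $\psi$, and let $\hat w$ minimize the noisy objective over $\norm w\le\sqrt C$. Then $\E L_\psi(\hat w)-L(f^*)\lesssim C^{5/2}\sigma$.
\end{thr}

An output $\hat f=\sum_ic_i\Phi(x_i)$ from (a) can be converted afterwards into feature weights $w=\sum_ic_i\psi(x_i)$. By the law of large numbers, $L_\psi(w)\to L(\hat f)$ as $m\to\infty$.

\subsection{Two Rounds}

A second round lets the server take one Newton step. Residuals may be as large as $\sqrt C$, so users report them in dyadic levels. High levels are noisy but rare, and projection exploits their rarity. Put $\rho=C^{3/2}\omega\sigma$.

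\begin{algorithm}[ht]
\caption{Two-round LDP Kernel Ridge Regression}\label{alg:two}
\begin{algorithmic}[1]
\STATE Half of the users send noisy moments. Compute $f_1$ as in Theorem~\ref{thm:one}(a).
\STATE Let $\mathcal U=C\rho^{-1/2}A\cap\sqrt CB$. Choose $\hat\Sigma\in\mathrm{conv}\{\Phi(x)\otimes\Phi(x)\}$ to minimize $\sup_{u\in\mathcal U}|\ip u{(\hat\Sigma-\tilde\Sigma)u}|$.
\STATE Let $J=\lceil\log_2(2\sqrt C)\rceil$. Each remaining user computes $r_1=y-f_1(x)$ and the least $j\in\{0,\dots,J\}$ with $|r_1|\le2^j$. The user applies Algorithm~\ref{alg:bit} to the vector of $H^{J+1}$ that has $2^{-j}r_1\Phi(x)$ in slot $j$ and zeros elsewhere.
\STATE Project slot $j$ of the average onto $4^{1-j}A$ to get $\hat V_j$. Set $\hat\gamma=\sum_j2^j\hat V_j$.
\STATE Set $f_2=f_1+(\hat\Sigma+\lambda)^{-1}(\hat\gamma-\lambda f_1)$. Output $f_2$ if $\norm{f_2}\le2\sqrt C$, and $0$ otherwise.
\end{algorithmic}
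\end{algorithm}

\begin{lem}\label{lem:cov}
If $\rho\le1/16$, then $s=\norm{(\Sigma+\lambda)^{-1/2}(\hat\Sigma-\Sigma)(\Sigma+\lambda)^{-1/2}}_{\rm op}$ satisfies $\norm s_{\psi_2}\lesssim\sqrt\rho$.
\end{lem}

\begin{thr}\label{thm:two}
Algorithm~\ref{alg:two} is $\epsilon$-LDP. If $n\epsilon^2\ge K\omega^2C^4$, its output satisfies
\[
\E L(\hat f)-L(f^*)\lesssim C^2\omega\sigma\log^2(2C).
\]
\end{thr}

\subsection{Uniform Error}\label{sec:unif}

Inverting a noisy matrix introduces bias. We avoid this by iterating over independent batches, all collected in the same round.

Split the users into batches $0,\dots,J$ of nearly equal size, with $J=\lceil\log_2n\rceil$. Put $\sigma_1=\sigma\sqrt{J+1}$ and $m=\lfloor c/(C\sigma_1)^2\rfloor$. Let $S:H\to\mathbb R^m$ be public with i.i.d.\ $N(0,1/m)$ entries, and abort if $\max_x\norm{S\Phi(x)}^2>2$. Batch $t$ sends noisy moments $(\tilde\Sigma_t,\tilde\mu_t)$ of the features $S\Phi(x)$. Starting from $w_0=0$, the server computes
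\[
w_t=w_{t-1}+(\tilde\Sigma_0+\lambda)^{-1}\big(\tilde\mu_t-(\tilde\Sigma_t+\lambda)w_{t-1}\big),\qquad \hat f=S^Tw_J .
\]

\begin{thr}\label{thm:sup}
If $n\epsilon^2\ge K\omega^2C^4\log2n$, this one-round $\epsilon$-LDP protocol satisfies, with probability at least $0.9$,
\[
\sup_x|\hat f(x)-f^*(x)|\lesssim C^{3/2}\omega\sigma\sqrt{\log2n}.
\]
\end{thr}

\section{Conclusions}

We have answered the optimality question of~\cite{zmw} for kernel ridge regression. Both exponents improve to $1/2$ and no further in the worst case. A second round saves a factor $C$ in users when the goal is to minimize the objective in $H$. It saves at most logarithmic factors when the goal is uniform accuracy.

Two problems remain open. The mechanism of Theorem~\ref{thm:one}(b) solves a trust-region problem and is efficient, but the others use a net of size exponential in $d$. We do not know whether their rates can be reached in polynomial time. We have also not determined the interactive rate or the uniform rate when $n\epsilon^2\ll dC^4$.

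\appendix
\section{Appendix}

We use two published inequalities.
\begin{itemize}
\item \emph{Talagrand's comparison} \cite[Section~8.6]{ver}. If $X_0=0$ and $\norm{X_u-X_v}_{\psi_2}\le a\norm{u-v}$ on $T\cup\{0\}$, then $\norm{\sup_T|X_u|}_{\psi_2}\lesssim a\gw(T)$.
\item \emph{Matrix deviation} \cite[Theorem~9.1.1]{ver}. If $S$ has $m$ rows and i.i.d.\ $N(0,1/m)$ entries, then $\E\sup_T\big|\norm{Su}-\norm u\big|\lesssim\gw(T)/\sqrt m$.
\end{itemize}
Excess risks below are computed for $R$. Multiplying by $C/2$ gives the statements for $L$.

\subsection{Omitted Proofs in Section 2}

\begin{proof}[Proof of Lemma~\ref{lem:kl}]
Consider first one $\epsilon$-private channel $Q$. Write its density as $q_0(z)(1+(e^\epsilon-1)g_z(v))$, where $q_0(z)$ is the minimum of the density over $v$. Then $0\le g_z\le1$ and $\int q_0\le1$, so
\begin{equation}\label{eq:chan}
\KL(QP\|QP')\le\chi^2(QP\|QP')\le(e^\epsilon-1)^2\int q_0(z)\,(Pg_z-P'g_z)^2 .
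\end{equation}
For one round, sum \eqref{eq:chan} over the users and average over the public randomness.

In general, $\T_P$ has density $\prod_iPp_i(z,\cdot)$. Let $Q_i$ be the channel with density $p_i(z,v)\prod_{l\ne i}Pp_l(z,\cdot)$. It outputs the transcript when user $i$ holds $v$ and the others sample from $P$. It is $\epsilon$-private, it does not depend on $P'$, and $Q_iP=\T_P$. Therefore
\[
\KL(\T_P\|\T_{P'})=\sum_i\E_{z\sim\T_P}\log\frac{Pp_i(z,\cdot)}{P'p_i(z,\cdot)}=\sum_i\KL(Q_iP\|Q_iP'),
\]
and \eqref{eq:chan} applies to each term.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:assouad}]
Fix all of $\theta$ except $e_j$, and let $p_\pm$ be the two transcript densities. The posterior mean of $e_j$ has second moment
\[
\int\frac{(p_+-p_-)^2}{2(p_++p_-)}\le\int(\sqrt{p_+}-\sqrt{p_-})^2\le\KL(p_\pm\|p_\mp).
\]
By Jensen's inequality, $\E\bar e_j^2\le\E_\theta\KL(\T_{P_\theta}\|\T_{P_{\theta^j}})$. Sum over $j$ and apply Lemma~\ref{lem:kl}. For one round the measure does not depend on $\theta$, so $\E_\theta$ moves inside the integral.
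\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Each value of $b$ has probability between $\frac12(1-\tanh\frac\epsilon2)$ and $\frac12(1+\tanh\frac\epsilon2)$, and these have ratio $e^\epsilon$. The record is unbiased because $\norm v\,\E[g\,\mathrm{sign}\ip gv]=\sqrt{2/\pi}\,v$. Its inner product with $u$ has absolute value $O(|\ip gu|/\epsilon)$. Averaging independent records gives $\norm{\ip\xi u}_{\psi_2}\lesssim\sigma\norm u$. The two suprema are bounded by Talagrand's comparison, using $\norm{u\otimes u-v\otimes v}\le2a\norm{u-v}$ on $aB$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:id}]
We have $\E_P[rf_w]=\lambda\ip{w^\circ}w$, and $\E_P[rf^*]=\lambda\norm{f^*}^2$ by \eqref{eq:basic}. Expanding $y-f_w=r-(f_w-f^*)$ gives
\[
R_\psi(w)-R(f^*)=\norm{f_w-f^*}_{L^2(P)}^2+\lambda\norm{w-w^\circ}^2+\lambda\big(\norm{f^*}^2-\norm{w^\circ}^2\big).
\]
With two independent samples, $\E\norm{w^\circ}^2=C^2\E[rr'k(x,x')]=\norm{f^*}^2$. So the last term has mean zero.
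\end{proof}

\subsection{Omitted Proofs in Section 3}

Write $U$ for the uniform distribution on the grid.

\begin{proof}[Proof of Lemma~\ref{lem:sol}]
Realize $\Phi$ as the weighted direct sum of the coordinate features. Let $u_{t,i}$ be the normalized difference of the features of $(i,+1)$ and $(i,-1)$ in coordinate $t$. It is a multiple of some $\Phi(x)-\Phi(x')$, so it lies in $H$. On the grid,
\begin{equation}\label{eq:phi}
\Phi(x)=\Phi^{\rm even}(i_0,\dots,i_q)+\frac12b_0u_{0,i_0}+\frac1{2\sqrt q}\sum_{t\ge1}b_tu_{t,i_t},
\end{equation}
where the first term is orthogonal to every $u_{t,i}$. This gives the formulas for $F_0$ and $F_1$.

Put $s_t=e_{t,i_t}b_t$. The vector $(y,\eta,s_1,\dots,s_q)$ is independent of the indices. Its law does not depend on $\theta$ and is symmetric in $s_1,\dots,s_q$. Let $Z$ be one of the centered variables $y$, $F_0(x)=\eta$ and $F_1(x)$. Averaging \eqref{eq:phi} over the indices gives
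\[
\E[Z\Phi(x)]=\frac{\E[Z\eta]}{4N}F_0+\frac{\E[ZF_1(x)]}{4M}F_1 .
\]
Here $\E[y\eta]=\frac12$, $\E[yF_1]=0$, $\E[\eta F_1]=\frac14$ and $\nu:=\E F_1^2\in[0,1]$. Thus $\beta_0F_0-\beta_1F_1$ solves $(\Sigma+\lambda)f=\mu$ exactly when
\[
(1+4N\lambda)\beta_0=\tfrac12+\tfrac14\beta_1,\qquad(\nu+4M\lambda)\beta_1=\tfrac14\beta_0 .
\]
Since $2\le N\lambda\le3$ and $M\lambda\ge2$, the solution has $\beta_0\ge1/26$ and $\beta_1\ge\beta_0/(18M\lambda)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:infl}]
Only type II samples depend on $e$. They have weight $\frac12$ and label $0$, so we regard $g$ as a function of $x$.

\emph{The average.} Put $\theta_{0,i}=h_i$ and $n_0=N$. For $t\ge1$ put $\theta_{t,i}=e_{t,i}$ and $n_t=M$. The type II density with respect to $U$ is
\[
\E_\eta\,(1+\eta h_{i_0}b_0)\prod_{t\ge1}\big(1+\tfrac12\eta e_{t,i_t}b_t\big)=\sum_{\substack{T\subseteq\{0,\dots,q\}\\|T|\text{ even}}}2^{-|T\setminus\{0\}|}\prod_{t\in T}\theta_{t,i_t}b_t .
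\]
For $S=(T,(j_t)_{t\in T})$ with $j_t\in[n_t]$, define
\[
\chi_S=\prod_{t\in T}\sqrt{n_t}\,b_t\mathbf 1[i_t=j_t],\qquad\theta^S=\prod_{t\in T}\theta_{t,j_t},\qquad c_S=2^{-|T\setminus\{0\}|}\prod_{t\in T}n_t^{-1/2}.
\]
The $\chi_S$ are orthonormal in $L^2(U)$, and the $\theta^S$ are distinct monomials. With $\hat g(S)=\E_U[g\chi_S]$, the type II mean of $g$ is $\sum_{|T|\text{ even}}c_S\hat g(S)\theta^S$. Parseval's identity in $\theta$ gives
\[
\E_\theta I_\theta(g)=\sum_{|T|\text{ even}}|T\setminus\{0\}|\,c_S^2\,\hat g(S)^2 .
\]
A nonempty even set has at least two elements, so $\prod_{t\in T}n_t\ge NM$. Also $l4^{-l}\le1$ for all $l$, and $\sum_S\hat g(S)^2\le1$. The first bound follows.

\emph{The maximum.} Fix $\theta$, and condition on type II and on $\eta$. Flipping $e_{t,i}$ multiplies the density by $1+\zeta_{t,i}$. Here $\zeta_{t,i}=0$ unless $i_t=i$, in which case it equals $-\frac23$ with probability $\frac34$ and $2$ with probability $\frac14$. So $\zeta_{t,i}$ has mean $0$ and second moment $\frac4{3M}$. These functions are orthogonal: they are independent for different $t$ and have disjoint supports for equal $t$. Bessel's inequality gives $\sum_{t,i}(\E g\zeta_{t,i})^2\le\frac4{3M}$. Jensen's inequality in $\eta$ and the weight $\frac12$ then give $I_\theta(g)\le\frac1{3M}$.
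\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemma~\ref{lem:sol}, $\ip{f^*}{u_{t,i}}=-2\beta_1e_{t,i}/\sqrt q$ for $t\ge1$. The posterior mean minimizes squared error. So, averaging over $\theta$,
\[
\E R(\hat f)-\E R(f^*)\ge\lambda\,\E\norm{\hat f-f^*}^2\ge\frac{4\lambda\beta_1^2}q\big(qM-\E\norm{\bar e}^2\big).
\]
If $\E\norm{\bar e}^2\le qM/2$, the right side is at least $2\lambda\beta_1^2M\gtrsim C/M$. By Lemmas~\ref{lem:assouad} and~\ref{lem:infl}, we get $\E\norm{\bar e}^2\le qM/100$ by taking
\[
M=\max\Big\{N,\Big\lceil\frac K{\sigma\sqrt q}\Big\rceil\Big\}\ \text{ in general},\qquad
M=\max\Big\{N,\Big\lceil\frac K{\sigma\sqrt{qN}}\Big\rceil\Big\}\ \text{ for one round}.
\]
The assumption on $\ell$ ensures $M\le M_0$. In the two cases, $C/M$ is of order $\min\{1,C\sqrt d\,\sigma\}$ and $\min\{1,C^{3/2}\sqrt d\,\sigma\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rflower}]
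Include the features in the public randomness. Take $q=1$ and the one-round value of $M$ above, so that $\E\norm{\bar e}^2\le M/36$. It suffices to show that the right side of Lemma~\ref{lem:id}, averaged over $\theta$, is $\gtrsim C/M$.

Any linear relation among the vectors $\Phi(x)$ holds almost surely for $\varphi_j$. So on the grid, $\varphi_j(x)=\ip{a_j}{\Phi(x)}$ for i.i.d.\ vectors $a_j$ with $\E\,a_j\otimes a_j=I$ on the span of the grid features. By \eqref{eq:phi} with $q=1$, each $u_{t,i}$ equals some $\Phi(x)-\Phi(x')$. Hence $\ip{a_j}{u_{t,i}}^2\le8$. For $t\in\{0,1\}$, let $B_t$ be the matrix with entries $\ip{a_j}{u_{t,i}}/\sqrt m$, and let $G_t=B_t^TB_t$. Then $\E G_t=I$ and
\[
w^\circ=2\beta_0B_0h-2\beta_1B_1e .
\]

\emph{Case $m\ge M$.} Here $\E\tr G_1^2\le M+8M^2/m\le9M$. The matrix $\Pi=\E[\bar e\bar e^T\mid\psi]$ satisfies $0\preceq\Pi\preceq I$, so $\tr\Pi^2\le\tr\Pi$. By Cauchy--Schwarz, $\E\tr(G_1\Pi)\le(9M\,\E\norm{\bar e}^2)^{1/2}\le M/2$. Therefore
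\[
\lambda\,\E\norm{\hat w-w^\circ}^2\ge4\lambda\beta_1^2\,\E\norm{B_1(e-\bar e)}^2=4\lambda\beta_1^2\big(M-\E\tr(G_1\Pi)\big)\gtrsim C/M .
\]

\emph{Case $m<M$.} Type I samples have $x\sim U$. The part of $f_{\hat w}-f^*$ that is odd in $b_0$ equals $\frac12b_0(B_0^T\hat w-2\beta_0h)_{i_0}$. Put $\Delta=G_0-I$, $\delta=\hat w-w^\circ$ and
\[
v=B_0^Tw^\circ-2\beta_0h=2\beta_0\Delta h-2\beta_1B_0^TB_1e .
\]
Using $\lambda\ge\frac1{8N}$ and then minimizing over $\delta$,
\[
\norm{f_{\hat w}-f^*}_{L^2(P)}^2+\lambda\norm\delta^2\ge\frac{\norm{B_0^T\delta+v}^2+\norm\delta^2}{8N}\ge\frac{v^T(2I+\Delta)^{-1}v}{8N}.
\]
The average of the last expression over $h$ is at least $\frac{\beta_0^2}{2N}\tr[\Delta^2(2I+\Delta)^{-1}]$.

The matrix $\Delta$ is the average of $m$ i.i.d.\ centered matrices $Y=aa^T-I$, where $a\in\mathbb R^N$ and $\norm a^2\le8N$. Since $Y\preceq8NI$,
\[
\E\tr\Delta^2=\frac{\E\norm a^4-N}m\ge\frac{N^2-N}m,\qquad\E\tr\Delta^3=\frac{\E\tr Y^3}{m^2}\le\frac{8N}m\,\E\tr\Delta^2 .
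\]
Cauchy--Schwarz now gives
\[
\E\tr[\Delta^2(2I+\Delta)^{-1}]\ge\frac{(\E\tr\Delta^2)^2}{\E\tr[\Delta^2(2I+\Delta)]}\ge\frac{N^2-N}{2m+8N}\ge\frac{N^2}{20M}.
\]
So the excess risk is $\gtrsim N/M\ge C/M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:suplower}]
Let $x_\pm=(\pm\sqrt\lambda,0,\dots,0)$. Let $P_0$ be uniform on $(x_+,1)$ and $(x_-,-1)$, with second moment $\Sigma_0$. For a unit vector $v\in\mathbb R^{d-1}$, put $x_v=(\frac12,\frac v2)$ and
\[
P_v=(1-p)P_0+p\,\delta_{(x_v,0)},\qquad p=\min\{\lambda/2,\ c\sqrt d\,\sigma\}.
\]
The vector $u=\frac12(\Phi(x_+)-\Phi(x_-))$ is an eigenvector of $\Sigma_0$ with eigenvalue $\norm u^2=\frac12(1-e^{-2\lambda})\le\lambda$. Also $u(x_v)=e^{-\lambda/2-1/4}\sinh(\sqrt\lambda/2)\gtrsim\sqrt\lambda$. With $G=((1-p)\Sigma_0+\lambda)^{-1}$ and $f_0=(1-p)Gu$, it follows that $f_0(x_v)\gtrsim\sqrt C$. The Sherman--Morrison formula gives the minimizer under $P_v$:
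\[
f_v^*=f_0-\gamma G\Phi(x_v),\qquad\gamma=\frac{pf_0(x_v)}{1+p\ip{\Phi(x_v)}{G\Phi(x_v)}}\gtrsim p\sqrt C .
\]
The values $k(x_v,x_\pm)$ do not depend on $v$. Hence $\gamma$ does not depend on $v$, and $\Phi(x_v)-\Phi(x_{v'})$ lies in the null space of $\Sigma_0$. For $\norm{v-v'}\ge\frac12$ we obtain
\[
|f_v^*(x_v)-f_{v'}^*(x_v)|=\gamma C\,(1-k(x_v,x_{v'}))\gtrsim pC^{3/2}.
\]
Take a $\frac12$-separated set of at least $\max\{2,e^{\Omega(d)}\}$ unit vectors. By Lemma~\ref{lem:kl}, all pairwise divergences of the transcripts are $O(p^2/\sigma^2)=O(c^2d)$. For small $c$, any test for $v$ errs with probability at least $1/3$. This is Fano's inequality, or Le Cam's two-point bound when $d$ is bounded. The theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Constants in this proof may depend on $D$.

\emph{Embedding.} Let $s=\lfloor d/4D\rfloor$. Encode an index $i\le s^D$ by a point $z_i$ consisting of $D$ one-hot vectors in $\mathbb R^s$, each scaled by $\frac1{2\sqrt D}$. The Gram matrix of these points is the $D$th tensor power of $\beta\mathbf 1\mathbf 1^T+(1-\beta)I$, where $\beta=e^{-1/4D}$. Its least eigenvalue is $\gtrsim1$. So any values $(c_i)$ are interpolated, linearly in $c$, with norm $\lesssim\norm c$.

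Encode $b\in\{\pm1\}^q$ by $b/(2\sqrt q)$. The functions $e^{-\norm x^2/2}$ and $x_te^{-\norm x^2/2}$ are orthonormal for the Gaussian kernel. So on either encoding the constant $1$ has norm $O(1)$, and the functions $b_t$ have orthogonal representatives of norm $O(\sqrt q)$. Norms multiply across disjoint blocks of coordinates.

We use two families. In both, $K$ is a large constant and $KC\le M\le s^D$.
\begin{itemize}
\item[(i)] For general protocols, take $q=\lfloor d/2\rfloor$ and $M=\lceil K/(\sigma\sqrt q)\rceil$. There is no $h$. Draw $i\in[M]$ and $y\in\{\pm1\}$ uniformly, and draw independent signs $b_t$ with means $ye_{t,i}/2$. Set $x=(z_i,b/(2\sqrt q))$.
\item[(ii)] For one round, take the family of Section~\ref{sec:hard} with $q=1$ and $M=\lceil K/(\sigma\sqrt N)\rceil$. Write $i=i_1$ and set $x=(z_{i_0},b_0/2,z_{i_1},b_1/2)$.
\end{itemize}
The Bessel argument of Lemma~\ref{lem:infl} also covers (i), because the $\zeta_{t,i}$ are centered and independent given $i$ and $y$. So in both cases $\E\norm{\bar e}^2\lesssim qM/K^2$. For $c\in\mathbb R^{q\times M}$, let $F^c\in H$ be the above representative of $\frac1q\sum_{t\ge1}c_{t,i}b_t$. It is linear in $c$, and $\norm{F^c}\lesssim\norm c/\sqrt q$.

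\emph{A reference solution.} We claim that some $f_0$ depending only on $h$ satisfies
\begin{equation}\label{eq:ref}
\E_\theta\norm{f^*-f_0}_{\Sigma+\lambda}^2\le C/M,\qquad\big|\E_\theta\E_{P_\theta}[(y-f_0)F^e]\big|\gtrsim1 .
\end{equation}
In (i), take $f_0=0$. As a function of $e$, $\mu$ is an average of $M$ independent centered vectors in $B$. Hence $\E\norm{f^*}_{\Sigma+\lambda}^2\le C\,\E\norm\mu^2\le C/M$. Also $\E_{P_\theta}[yF^e]=\frac12$.

In (ii), $\mu=\frac12\E_U[F_0\Phi]$, and $x$ has density $1+F_0F^e/4$ with respect to $U$. Take $f_0=(\Sigma_U+\lambda)^{-1}\mu$, where $\Sigma_U$ is the second moment under $U$. This is a ridge solution, so $\norm{f_0}^2\le C$. The operator $\Sigma-\Sigma_U$ is a sum of $NM$ fixed operators of Hilbert--Schmidt norm at most $\frac1{NM}$, with orthonormal coefficients $h_je_i$. Thus $\E\norm{\Sigma-\Sigma_U}_{\rm HS}^2\le\frac1{NM}$. Since $f^*-f_0=-(\Sigma+\lambda)^{-1}(\Sigma-\Sigma_U)f_0$, the first quantity in \eqref{eq:ref} is at most $C^2/(NM)\le C/M$. For the second, $\E_{P_\theta}[yF^e]=0$. Using $\norm{F_0}^2\lesssim N$,
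\[
\E_e\E_{P_\theta}[f_0F^e]=\tfrac14\E_U[f_0F_0]=\tfrac12\ip\mu{(\Sigma_U+\lambda)^{-1}\mu}\ge\frac{\ip\mu{F_0}^2}{2\norm{F_0}_{\Sigma_U+\lambda}^2}\gtrsim1 .
\]

\emph{Conclusion.} By \eqref{eq:basic}, $\ip{f^*}{F^e}=C\,\E_{P_\theta}[(y-f^*)F^e]$. Since $|F^e|\le1$ on the support and $C/M\le1/K$, \eqref{eq:ref} gives $|\E\ip{f^*}{F^e}|\gtrsim C$. We have $\E\ip{f_0}{F^{\bar e}}=0$, so
\[
|\E\ip{f^*}{F^{\bar e}}|=|\E\ip{f^*-f_0}{F^{\bar e}}|\lesssim\frac C{\sqrt M}\cdot\frac{\sqrt M}K=\frac CK .
\]
Also $\E\ip{\hat f}{F^{e-\bar e}}=0$. For large $K$ these facts give
\[
C\lesssim|\E\ip{f^*-\hat f}{F^{e-\bar e}}|\lesssim\big(M\,\E\norm{f^*-\hat f}^2\big)^{1/2}.
\]
Hence $\lambda\E\norm{f^*-\hat f}^2\gtrsim C/M$. This is of order $C\sqrt d\,\sigma$ in (i) and $C^{3/2}\sigma$ in (ii).
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:ext}]
We use a clipping argument as in~\cite{balle}. For an $(\epsilon,\delta)$-private channel, let $q_0$ be the output density at a fixed input. Clip every output density to $[e^{-\epsilon}q_0,e^\epsilon q_0]$, and restore its total mass within this band. This moves it by at most $2\delta$ in total variation and gives a $2\epsilon$-private channel. Lemma~\ref{lem:kl} applies to the new protocol, and the transcript moves by at most $2n\delta$.

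The quantity $qM-\E\norm{\bar e}^2$ is the Bayes risk of a loss bounded by $4qM$, so it changes by at most $8n\delta qM$. The proofs of Theorems~\ref{thm:lower}, \ref{thm:rflower} and~\ref{thm:gauss} use privacy only to make $\E\norm{\bar e}^2/(qM)$ a small constant. In Theorem~\ref{thm:suplower}, the error probability $1/3$ drops by at most $2n\delta$.

For empirical risk, an output of norm above $\sqrt C$ can be replaced by $0$ without loss. On the ball of radius $\sqrt C$, the empirical and population versions of $R$ (or $R_\psi$) differ uniformly by $O(C/\sqrt n)=O(\epsilon C\sigma)$ in expectation. This is because the empirical moments have expected error $O(n^{-1/2})$. For small $\epsilon$, the difference is less than half of each lower bound.
\end{proof}

\subsection{Omitted Proofs in Section 4}

In every protocol each user runs Algorithm~\ref{alg:bit} once, so privacy follows from Lemma~\ref{lem:noise}.

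\begin{proof}[Proof of Theorem~\ref{thm:one}]
(a) The set $T=CA\cap\sqrt CB$ contains $f^*$ and has width at most $C\omega$. From $\tilde R(\hat f)\le\tilde R(f^*)$ we get
\[
R(\hat f)-R(f^*)\le2\sup_T|\ip f{Wf}|+4\sup_T|\ip\xi f| .
\]
By Lemma~\ref{lem:noise}, the right side has $\psi_2$ norm $O(C^{3/2}\omega\sigma)$.

(b) Let $w^*$ minimize $R_\psi$, so that $\norm{w^*}\le\sqrt C$. The value $f_{w^\circ}(x)$ is the average of the $m$ i.i.d.\ terms $\varphi_j(x)\,C\E_P[r\varphi_j]$. Each has mean $f^*(x)$ and second moment at most $2\norm{f^*}^2$. Lemma~\ref{lem:id} with $w=w^\circ$ gives $\E R_\psi(w^*)-R(f^*)\le2C/m$.

Let $\mathcal E=R_\psi(\hat w)-R_\psi(w^*)$. Optimality of $\hat w$ gives
\[
\lambda\norm{\hat w-w^*}^2\le\mathcal E\le\ip{w^*-\hat w}{W(w^*+\hat w)-2\xi}.
\]
So $\mathcal E\le4C(\sqrt C\norm W_{\rm op}+\norm\xi)^2$. Lemma~\ref{lem:noise} on the unit ball of $\mathbb R^m$ gives $\E\mathcal E\lesssim C^2m\sigma^2$. For the chosen $m$, both $C/m$ and $C^2m\sigma^2$ are $O(C^{3/2}\sigma)$.
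\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cov}]
Let $\zeta=\sup_{\mathcal U}|\ip u{Wu}|$. By Lemma~\ref{lem:noise}, $\norm\zeta_{\psi_2}\lesssim\sigma\sqrt C\cdot C\rho^{-1/2}\omega=\sqrt\rho$. Since $\Sigma$ is feasible in step 2, $|\ip u{(\hat\Sigma-\Sigma)u}|\le2\zeta$ on $\mathcal U$.

Suppose $s\ge4\sqrt\rho$. Choose $u$ with $\norm u_{\Sigma+\lambda}=1$ and $(\hat\Sigma-\Sigma)u=\pm s(\Sigma+\lambda)u$. Then $u\in\sqrt CB$. We have $\Sigma u=\E[u(x)\Phi(x)]\in A$, because $\E u(x)^2\le1$. The operator $\hat\Sigma$ is also the second moment of a distribution on $\X$, so $\hat\Sigma u\in\sqrt{1+s}\,A$. Hence
\[
\lambda u=\pm\frac{(\hat\Sigma-\Sigma)u}s-\Sigma u\in\Big(\frac{1+\sqrt{1+s}}s+1\Big)A\subseteq\frac4{\min\{s,1\}}A\subseteq\rho^{-1/2}A .
\]
So $u\in\mathcal U$, and $s=|\ip u{(\hat\Sigma-\Sigma)u}|\le2\zeta$. In all cases $s\le4\sqrt\rho+2\zeta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
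The assumption says $\rho\le c/\sqrt C$. By Theorem~\ref{thm:one}(a), $\mathcal E_1=R(f_1)-R(f^*)$ has $\psi_2$ norm $O(\rho)$. With Lemma~\ref{lem:cov}, the event $\mathcal G=\{\mathcal E_1\le1,\ s\le\frac12\}$ fails with probability $O(\rho^4)$.

The output has norm at most $2\sqrt C$, so its excess risk is always $O(C)$. Replacing $f_2$ by $0$ can only help, since $\norm{f_2}>2\sqrt C$ implies $R(f_2)>R(0)$.

Condition on a first round in $\mathcal G$. Then $\E r_1^2\le R(f_1)\le2$. At level $j\ge1$ we have $|r_1|\le2^{1-j}r_1^2$. So the mean $V_j$ of slot $j$ lies in $4^{1-j}A$, and this also holds for $j=0$. If $\xi_j$ is the noise in slot $j$, the projection inequality gives
\[
\norm{\hat V_j-V_j}^2\le\ip{\xi_j}{\hat V_j-V_j}\le2\cdot4^{1-j}\sup_{u\in A}\ip{\xi_j}u .
\]
Put $\gamma=\sum_j2^jV_j=\mu-\Sigma f_1$. By Lemma~\ref{lem:noise}, $\E\norm{\hat\gamma-\gamma}^2\lesssim J^2\omega\sigma$.

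Since $\gamma-\lambda f_1=(\Sigma+\lambda)(f^*-f_1)$, we have
\[
f_2-f^*=(\hat\Sigma+\lambda)^{-1}\big[(\hat\Sigma-\Sigma)(f_1-f^*)+\hat\gamma-\gamma\big].
\]
As $s\le\frac12$, this gives $\norm{f_2-f^*}_{\Sigma+\lambda}\le2s\sqrt{\mathcal E_1}+2\sqrt C\norm{\hat\gamma-\gamma}$. The total expected excess risk is therefore $O(\rho^2+CJ^2\omega\sigma+C\rho^4)$. Finally, $C\rho^4\le\rho^2\le\rho/\sqrt C=C\omega\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sup}]
\emph{Projection error.} Put $\Delta=S^TS-I$ and $v_x=\lambda(\Sigma+\lambda)^{-1}\Phi(x)$. The set $T=\Phi(\X)\cup\{v_x\}_x\cup\{f^*/\sqrt C\}$ lies in $B$. It has width $O(\omega)$, because $\lambda(\Sigma+\lambda)^{-1}$ is a contraction. By assumption, $m$ is at least a large multiple of $\omega^2C^2$. Apply the matrix deviation inequality to $T\pm T$ and polarize. With probability $0.99$,
\[
\tau:=\sup_{u,v\in T}|\ip u{\Delta v}|\lesssim\omega/\sqrt m\qquad\text{and}\qquad\tau\le\frac1{2C}.
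\]
In particular the protocol does not abort. Since $\E\gw(S\Phi(\X))\le\omega$, we also have $\gw(S\Phi(\X))\le100\omega$ with probability $0.99$.

Let $w^*$ be the exact ridge solution for the features $S\Phi$, so that $\norm{w^*}\le\sqrt C$. Put $\delta=S^Tw^*-f^*$. Multiplying $(S\Sigma S^T+\lambda)w^*=S(\Sigma+\lambda)f^*$ by $S^T$ gives $(\Sigma+\lambda)\delta=\Delta(\lambda f^*-\Sigma\delta)$. Hence
\[
\delta(x)=\ip{v_x}{\Delta f^*}-C\,\E_{x'}\big[\delta(x')\ip{v_x}{\Delta\Phi(x')}\big].
\]
So $\norm\delta_\infty\le\tau\sqrt C+C\tau\norm\delta_\infty$. It follows that $\norm\delta_\infty\le2\tau\sqrt C\lesssim C^{3/2}\omega\sigma_1$.

\emph{Privacy noise.} Let $(W_t,\xi_t)$ be the noise of batch $t$. By Lemma~\ref{lem:noise}, $\E\norm{W_t}_{\rm op}$ and $\E\norm{\xi_t}$ are $O(\sigma_1\sqrt m)$. They are at most $\lambda/1000$ if $c$ is small. Condition on $\norm{W_0}_{\rm op}\le\lambda/10$, which has probability at least $0.99$. Then $Q=(\tilde\Sigma_0+\lambda)^{-1}$ has norm at most $10C/9$, and $Z=QW_0$ has norm at most $1/9$. With $\zeta_t=\xi_t-W_tw_{t-1}$, the iteration reads
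\[
w_t-w^*=Z(w_{t-1}-w^*)+Q\zeta_t .
\]
Batch $t$ is independent of $w_{t-1}$, so $\E\norm{w_t-w^*}\le\frac19\E\norm{w_{t-1}-w^*}+\frac1{900}(1+\E\norm{w_{t-1}})$. By induction, $\E\norm{w_t-w^*}\le\sqrt C$ for all $t$.

Given the earlier batches, $\norm{\ip{\zeta_t}u}_{\psi_2}\lesssim\sigma_1(1+\norm{w_{t-1}})\norm u$. Talagrand's comparison yields
\[
\E\sup_x|\ip{S\Phi(x)}{Z^{J-t}Q\zeta_t}|\lesssim9^{t-J}\,C\cdot\sigma_1\sqrt C\cdot\omega .
\]
Sum over $t$. The initial error contributes only $O(9^{-J}\sqrt C)=O(\sqrt C/n)$. Thus $\E\sup_x|\ip{S\Phi(x)}{w_J-w^*}|\lesssim C^{3/2}\omega\sigma_1$, and Markov's inequality completes the proof.
\end{proof}

\end{document}
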